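# Functional Data Analysis with Rough Sample Surfaces?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For random curves observed with noise at random times, rough paths need not slow down uniform covariance estimation: it is enough that the covariance be smooth on the closed triangle below the diagonal. We show that this is special to dimension one. On a $d$-dimensional cube we consider covariances that are $\alpha$-Hölder in polar coordinates around the diagonal, which for $d=1$ is the triangle condition. We find the minimax sup-norm risk, up to constants, when each of $n$ fields is observed with noise at $r\ge2$ independent random sites. We assume a design density bounded above and below, an $\alpha$-Hölder mean, and more than four moments. For bounded $r$ the rate is $(\log n/n)^{\alpha/(2\alpha+D_*)}$, where
$$D_*=d+1+(d-1)\min\{2,\max\{1,\alpha\}\}.$$
Covariances that are $\alpha$-Hölder across the diagonal have $2d$ in place of $D_*$. Under sparse sampling, roughness therefore costs a power of $n$ exactly when $d\ge2$ and $\alpha>1$. The elbows at $\alpha=1$ and $\alpha=2$ come from positive definiteness. We also find the sampling frequency needed for the root-$n$ rate, and show that with two sites per field a design favouring close pairs removes the cost.

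## 1 Introduction

Most analyses of functional data begin by estimating a covariance function from independent realisations of a process, each seen at finitely many sites and with error. The standard method pools products of measurements taken on the same realisation and smooths them (Yao, Müller and Wang [17], Li and Hsing [7], Zhang and Wang [18]). Its theory asks the covariance to be smooth across the diagonal, which excludes Brownian motion and other processes with nowhere differentiable paths.

Mohammadi and Panaretos [9] observed that such covariances are often smooth on each side of the diagonal. Their reflected triangle estimator smooths on one side only, and they obtain for it the uniform rates known for smooth processes. In this sense, roughness of curves is free.

We ask how far this conclusion can be pushed, both by improving the rates and by passing from curves to surfaces and volumes. For curves, we show that their bound has the minimax order in sparse designs, and is within a factor $\sqrt{\log n}$ of it in general. On a domain of dimension $d\ge2$ the diagonal no longer has two sides: it can be approached from a whole sphere of directions. The triangle condition then becomes smoothness in location, distance and direction. We prove that under this condition *no estimator* retains the smooth rates from sparse, independently scattered sites, once the smoothness exceeds one. For surfaces with two derivatives, the optimal uniform rate is $(\log n/n)^{2/9}$ rather than $(\log n/n)^{1/4}$.

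The loss arises because few pairs of sites are both close together and aligned in a given direction. A count of such pairs suggests an effective dimension of $3d-1$, but it ignores positive definiteness. We show that the count is correct for smoothness $\alpha\ge2$, and that positive definiteness gives a strictly better rate for $\alpha<2$. The main step is to construct rough covariances whose fine directional structure is as large as positive definiteness permits.

The closest result we know is that of Berger and Holzmann [2]. They find sup-norm minimax rates under the triangle condition, including a dense rate with no logarithm, for curves on a common deterministic grid. For curves under random designs, Cai and Yuan [3] and Yan and Yao [16] give minimax theory in Hilbert–Schmidt norm. Nembe [10] points out the difficulty that positivity creates for lower bounds. Wang, Wong and Zhang [14] and Terada and Yara [12] treat multidimensional domains under other structural assumptions. To our knowledge, the gap between rough and smooth fields under random sampling, and its exact size, are new. Our results concern the supremum norm, and we treat the smoothness as known.

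## 2 Problem and Background

Let $I=[-1,1]^d$. Let $X$ be a random field on $I$ with continuous paths, mean $\mu$, covariance $C$ and second moment function $G=C+\mu\otimes\mu$, where $(\phi\otimes\phi')(s,t)=\phi(s)\phi'(t)$. We observe the sites $T_{ij}\in I$ and the values
$$Y_{ij}=X_i(T_{ij})+U_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,r .\tag{2.1}$$
The $X_i$ are independent copies of $X$, and the $U_{ij}$ are i.i.d. and centred. The fields, the errors and the array of sites are mutually independent. The number $r\ge2$ may depend on $n$ in any way.

For $\alpha>0$ put $\ell=\lceil\alpha\rceil-1$. The Hölder norm of a function on a Euclidean space is
$$\|g\|_\alpha=\sum_{k\le \ell}\|\nabla^kg\|_\infty+\sup_{x\ne y}\frac{|\nabla^\ell g(x)-\nabla^\ell g(y)|}{|x-y|^{\alpha-\ell}} .$$
For a function on a subset, we take the infimum over its extensions.

Suppose $d=1$ and $C$ has bounded second derivatives on the triangle $\{t\le s\}$. Theorem 1 of [9] gives an almost sure uniform error bound for the reflected triangle estimator of $G$. After optimising the bandwidth, its order is
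$$\Big(\frac{\log n}{nr^2}\Big)^{1/3}+\Big(\frac{\log n}{n}\Big)^{1/2}.\tag{2.2}$$

To extend the triangle condition, call $g:\mathbb R^{2d+1}\to\mathbb R$ a *polar form* of a kernel $K$ on $I^2$ if
$$K(t+\rho\omega,\,t)=g(t,\rho,\omega)\qquad\text{whenever }\rho\ge0,\ |\omega|=1,\ t\in I,\ t+\rho\omega\in I.\tag{2.3}$$
Let $\|K\|_{\alpha,\circ}$ be the infimum of $\|g\|_\alpha$ over polar forms. We compare two classes.

- The **smooth class** $\mathcal S(\alpha,L)$ consists of the covariances on $I^2$ with $\|C\|_\alpha\le L$.
- The **rough class** $\mathcal R(\alpha,L)$ consists of the covariances on $I^2$ with $\|C\|_{\alpha,\circ}\le L$.

By the chain rule, $\|K\|_{\alpha,\circ}$ is at most a constant times $\|K\|_\alpha$. The rough class thus contains the smooth class, after a change of $L$.

For $d=1$ we have $\omega=\pm1$, and the rough class is defined by Hölder smoothness on the closed triangle. In general,
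$$C(x+a\omega,x+b\omega)=g(x+b\omega,a-b,\omega)\qquad (b\le a),$$
so we are asking for the triangle condition along every line, jointly in the position and direction of the line.

The basic example is the exponential covariance
$$\Gamma(s,t)=e^{-|s-t|},$$
whose polar norm is finite for every $\alpha$. So are those of its anisotropic versions, of its deformations by smooth embeddings (Sampson and Guttorp [11]), and of Lévy's Brownian motion anchored outside $I$. For $\alpha>1$, the variogram of a member of the class behaves like $a(t,\omega)\rho$ at small lags. No parametric form is imposed on the directional coefficient $a$, which is a standard descriptor of rough surfaces (Davies and Hall [4]).

## 3 Methodology and Theory

### 3.1 Motivation

A local polynomial in polar coordinates has bias $h^\alpha$ on a window of side $h$. At a fixed distance from the diagonal, this window contains a fraction $h^{2d}$ of all pairs of sites. At distance $h$ from the diagonal, the lags $s-t$ in the window form a needle of length $h$ and width $h^2$, and the fraction is only
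$$h^d\cdot h\cdot h^{2(d-1)}=h^{3d-1}.$$
This resembles regression with a vanishing design density (Gaïffas [6]). The exponents $2d$ and $3d-1$ agree only when $d=1$.

A covariance cannot vary freely across so thin a needle. For $\alpha\ge1$, increments of $X$ over a distance $w$ have variance $O(w)$. The Cauchy–Schwarz inequality then bounds the second differences of $C$ at scale $w$ by $O(w)$. A feature of height $h^\alpha$ must therefore have width at least of order $h^\alpha$, which exceeds $h^2$ when $\alpha<2$. This suggests needles of width $h^{\kappa_*}$, with effective dimension $D_*$, where
$$\kappa_*=\min\{2,\max\{1,\alpha\}\},\qquad
D_*=d+1+(d-1)\kappa_*=\begin{cases}2d,&\alpha\le1,\\ d+1+(d-1)\alpha,&1\le\alpha\le2,\\ 3d-1,&\alpha\ge2.\end{cases}$$

To show that positivity gives nothing more, we deform the exponential field so that it varies slowly in one direction near a hyperplane. The deformation turns needles into cubes, and leaves enough variance at that scale to correlate pairs of collinear needles. It is chosen so that two polar derivatives stay bounded, however strong the anisotropy becomes (Lemma 1).

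### 3.2 The Reflected Sector Estimator

The sectors $\triangle_j=\{(s,t)\in I^2:s_j-t_j=|s-t|_\infty\}$, $j=1,\dots,d$, and their mirror images under $(s,t)\mapsto(t,s)$ cover $I^2$. We estimate $G$ on $\triangle_1$, treat the other sectors by permuting coordinates, and reflect. Overlaps are resolved by any fixed rule.

Use coordinates $z=(t,\lambda,v)\in\mathbb R^d\times\mathbb R\times\mathbb R^{d-1}$, and put
$$\pi(z)=\big(t+\lambda(1,v),\,t\big),\qquad \mathcal Z=\{z:\lambda\ge0,\ |v|_\infty\le1,\ \pi(z)\in I^2\}.$$
Then $\pi(\mathcal Z)=\triangle_1$. On $\{\lambda>0\}$ the map $\pi$ is injective, with Jacobian $\lambda^{d-1}$. For $d=1$ the coordinate $v$ is absent. It suffices to estimate $F=G\circ\pi$ on $\mathcal Z$, using $v=0$ for points on the diagonal.

**Cells and windows.** Fix $\kappa\in[1,2]$ and set $D=d+1+(d-1)\kappa$. For $h\le2^{-5}$, cut $\mathcal Z$ into slabs $mh\le\lambda<(m+1)h$, $m=0,1,\dots$. Cut slab $m$ into cells by a grid of mesh $h$ in $t$, and of mesh
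$$\vartheta_m=\max\{h,\ h^{\kappa-1}/(m+1)\}$$
in $v$. There are $O(h^{-2d})$ cells. In each nonempty cell $Q$ fix a point $z_Q=(t_Q,\lambda_Q,v_Q)$, and define the window
$$B_Q=\big\{z:\ |t-(1-16h)t_Q|_\infty\le h,\ \ |\lambda-(1-16h)\lambda_Q-2h|\le h,\ \ |v-v_Q|_\infty\le\vartheta_m\big\}.$$
The shifts keep $\pi(B_Q)$ inside $I^2$ and off the diagonal. Let $V_Q$ be the Lebesgue measure of $\pi(B_Q)$.

**Local fits.** Rescale the coordinates so that $B_Q$ becomes $[-1,1]^{2d}$. Let $\mathbf p_Q(z)$ list the monomials of degree at most $\lceil\alpha\rceil$ in each rescaled coordinate, starting with the constant $1$. Put $\mathbf p_{ijk}=\mathbf p_Q(z)$ if $(T_{ij},T_{ik})=\pi(z)$ with $z\in B_Q$, and $\mathbf p_{ijk}=0$ otherwise. For a set $J$ of subjects, define
$$\widehat{\mathbf A}=\frac{\sum_{i\in J}\sum_{j\ne k}\mathbf p_{ijk}\mathbf p_{ijk}^{T}}{|J|\,r(r-1)V_Q},\qquad
\widehat{\mathbf S}=\frac{\sum_{i\in J}\sum_{j\ne k}\mathbf p_{ijk}Y_{ij}Y_{ik}}{|J|\,r(r-1)V_Q}.$$
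Under condition C(0) below, the eigenvalues of $\mathbb E\widehat{\mathbf A}$ are at least a constant $a_0=a_0(d,\alpha,M)>0$; see (5.9). Let $\widetilde{\mathbf A}$ be $\widehat{\mathbf A}$ with all eigenvalues below $a_0$ raised to $a_0$. Set
$$\widehat F_{h,J}(z)=\mathbf p_Q(z)^T\widetilde{\mathbf A}^{-1}\widehat{\mathbf S},\qquad z\in Q .$$

**Combining scales.** Define
$$\psi_{n,r}(D)=\Big(\frac{\log n}{nr^2}\Big)^{\frac{\alpha}{2\alpha+D}}+\Big(\frac{\log n}{nr}\Big)^{\frac{\alpha}{2\alpha+d}}+\frac1{\sqrt n}.\tag{3.1}$$
Let $h_l=2^{-l}$, and choose $l_*$ so that $h_{l_*}\le\psi_{n,r}(D)^{1/\alpha}<2h_{l_*}$. For each $l$, let $\mathcal J_l$ be a family of $4dl+1$ disjoint groups of $\lfloor n/(4dl+1)\rfloor$ subjects. With the convention $\widehat F_{h_4,J}=0$, put
$$\widehat F(z)=\sum_{l=5}^{l_*}\ \operatorname*{median}_{J\in\mathcal J_l}\big\{\widehat F_{h_l,J}(z)-\widehat F_{h_{l-1},J}(z)\big\}.\tag{3.2}$$
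This defines $\widehat G$. Medians over groups are a standard device for heavy tails (Lugosi and Mendelson [8]), and robust estimates have been combined with chaining by Bartl and Mendelson [1].

To estimate $\mu\otimes\mu$, treat each couple $(2i-1,2i)$ as one subject. Apply the same procedure, with $\kappa=1$ and the same $l_*$, to the products $Y_{2i-1,j}Y_{2i,k}$ at $(T_{2i-1,j},T_{2i,k})$, $j\neq k$. The estimator $\widehat C$ is $\widehat G$ minus this estimate.

### 3.3 Asymptotic Theory

We state the lower bounds first. Infima are over all estimators based on (2.1).

**Theorem 1 (Lower bounds).** *Fix $d\ge1$ and $\alpha,L,\sigma>0$. Let the fields be centred Gaussian and the errors be $N(0,\sigma^2)$. There are $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and $r\ge2$.*

*(a) If the sites are i.i.d. uniform on $I$, then*
$$\inf_{\widetilde C}\sup_{C\in\mathcal R(\alpha,L)}\mathbb E\|\widetilde C-C\|_\infty\ge c\,\psi_{n,r}(D_*).$$

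*(b) For any fixed joint law of the sites, independent of the fields and errors,*
$$\inf_{\widetilde C}\sup_{C\in\mathcal S(\alpha,L)}\mathbb E\|\widetilde C-C\|_\infty\ge c\,\psi_{n,r}(2d),$$
*and the same bound holds over $\mathcal R(\alpha,L)$.*

*(c) If $d\ge2$, $\alpha\ge3$ and the sites are i.i.d. uniform, then, with $C$ ranging over covariances,*
$$\inf_{\widetilde C}\ \sup_{\|C-\Gamma\|_{\alpha,\circ}\le L}\mathbb E\|\widetilde C-C\|_\infty\ge c\Big(\frac{\log n}{nr^2}\Big)^{\frac{\alpha}{2\alpha+3d-1}}.$$

Part (a) is the main result. Part (b) is the benchmark, and uses standard constructions. Since $L$ may be arbitrarily small, part (c) shows that for $\alpha\geq 3$ the loss occurs in every polar neighbourhood of the isotropic exponential model.

For the upper bounds, fix $q>4$ and $M\ge2^d$, and consider these conditions.

- **C(0)** The $T_{ij}$ are i.i.d. with an unknown density $f$ satisfying $M^{-1}\le f\le M$ on $I$.
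- **C(1)** $\mathbb E|U_{11}|^q\le M$ and $\sup_t\mathbb E|X(t)|^q\le M$.
- **C(2)** $\|\mu\|_\alpha\le L$ and $C\in\mathcal R(\alpha,L)$.
- **C(2′)** $\|\mu\|_\alpha\le L$ and $C\in\mathcal S(\alpha,L)$.

From now on, $n_0$ and the constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters. They never depend on $n$, $r$ or a bandwidth.

**Theorem 2 (Upper bounds).** *Assume C(0) and C(1), and let $n\ge n_0$ and $r\ge2$. Under C(2), the estimator with $\kappa=\kappa_*$ satisfies*
$$\mathbb E\|\widehat C-C\|_\infty\lesssim\psi_{n,r}(D_*).$$
*Under C(2′), the estimator with $\kappa=1$ satisfies $\mathbb E\|\widehat C-C\|_\infty\lesssim\psi_{n,r}(2d)$.*

**Corollary 1 (Minimax rates, from sparse to dense observation).** *Under C(0), C(1) and C(2), the minimax sup-norm risk has order $\psi_{n,r}(D_*)$. With C(2′) in place of C(2), it has order $\psi_{n,r}(2d)$.*

*For the rough class with $d\ge2$ and $\alpha>1$, the risk is $O(n^{-1/2})$ if and only if*
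$$r\gtrsim n^{D_*/(4\alpha)}\sqrt{\log n}.$$
*In all other cases, including the smooth class, the condition is $r\gtrsim n^{d/(2\alpha)}\log n$.*

The loss is due to a shortage of close pairs, and with two sites per field it can be repaired by design. The use of close pairs is established practice in geostatistics (Diggle and Lophaven [5]).

**Theorem 3 (Close pairs).** *Let $r=2$, and let the pairs $(T_{i1},T_{i2})$ be i.i.d. with density proportional to $|s-t|^{1-d}$ on $I^2$. Under C(1) and C(2), the minimax sup-norm risk has order $(\log n/n)^{\alpha/(2\alpha+2d)}$. No design with $r=2$ that is independent of the fields and errors gives a smaller order.*

## 4 Examples

**Example 1: curves.** For $d=1$ and $\alpha=2$, the minimax rate is
$$\Big(\frac{\log n}{nr^2}\Big)^{1/3}+\Big(\frac{\log n}{nr}\Big)^{2/5}+\frac1{\sqrt n}.$$
This has the order (2.2) when $r\lesssim(n/\log n)^{1/4}$. For larger $r$, the order (2.2) can be improved by at most $\sqrt{\log n}$. The full gain is available exactly when $r\gtrsim n^{1/4}\log n$. These statements concern expected error, whereas [9] gives almost sure bounds.

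**Example 2: surfaces and volumes.** The table gives, for $\alpha=2$, the exponent of $\log n/n$ for bounded $r$, and the order of $r$ needed for the root-$n$ rate.

| $d$ | exponent, smooth | exponent, rough | $r$ needed, smooth | $r$ needed, rough |
|---|---|---|---|---|
| 1 | $1/3$ | $1/3$ | $n^{1/4}\log n$ | $n^{1/4}\log n$ |
| 2 | $1/4$ | $2/9$ | $n^{1/2}\log n$ | $n^{5/8}\sqrt{\log n}$ |
| 3 | $1/5$ | $1/6$ | $n^{3/4}\log n$ | $n\sqrt{\log n}$ |

The effect of positivity appears at $d=2$, $\alpha=3/2$. The sparse exponent is then $1/5$. It lies strictly between the value $3/16$ suggested by counting pairs and the smooth value $3/14$.

## 5 Appendix

### 5.1 Proofs

Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$. Write $K\succeq K'$ if the kernel $K-K'$ is positive semidefinite.

Let $\Omega=\{(t,\rho,\omega):|t|_\infty<2,\ |\rho|<3\sqrt d,\ \tfrac12<|\omega|<2\}$. Suppose $g$ is smooth on $\Omega$ and satisfies (2.3). Then, for $\delta\in(0,1]$ and $m\in\{0,2\}$,
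$$|\nabla^kg|\lesssim\delta^{-(k-m)_+}\text{ on }\Omega\text{ for all }k\le\lceil\alpha\rceil\quad\Longrightarrow\quad\|K\|_{\alpha,\circ}\lesssim\delta^{-(\alpha-m)_+}.\tag{5.1}$$
To see this, multiply $g$ by a fixed cutoff supported in $\Omega$ and equal to one at the points appearing in (2.3). Then interpolate between the derivatives of orders $\ell$ and $\ell+1$.

We begin with the deformation. Fix a smooth even function $\eta\ge1$ on $\mathbb R$, with $\eta(x)=1$ for $|x|\le2$ and $\eta(x)=|x|$ for $|x|\ge3$. For $\vartheta\in(0,1]$ put
$$\tau(x)=\int_0^x\vartheta\,\eta(y/\vartheta)\,dy,\qquad \Phi(s)=(\tau(s_1),s'),\qquad \Gamma_\vartheta(s,t)=\Gamma(\Phi(s),\Phi(t)).$$
The kernel $\Gamma_\vartheta$ is a covariance, and $\tau(x)=\vartheta x$ for $|x|\le2\vartheta$.

**Lemma 1.** *For $d\ge2$, uniformly in $\vartheta\in(0,1]$, we have $\|\Gamma_\vartheta\|_{\alpha,\circ}\lesssim\vartheta^{-(\alpha-2)_+}$.*

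*Proof.* Let $b(x,y)=\int_0^1\tau'(x+uy)\,du$. Then
$$\Phi(t+\rho\omega)-\Phi(t)=\rho P,\qquad P=P(t,\rho,\omega)=\big(\omega_1b(t_1,\rho\omega_1),\ \omega'\big),$$
so $g=\exp(-\rho|P|)$ satisfies (2.3).

We have $\tau'(x)\ge(\vartheta+|x|)/4$ and $\int_0^1|x+uy|\,du\ge|y|/4$. Also, $\tau''$ is bounded. For $k\ge2$, the derivative $\tau^{(k+1)}$ is $O(\vartheta^{1-k})$ and vanishes outside $[-3\vartheta,3\vartheta]$. The set of $u\in[0,1]$ with $|x+uy|\le3\vartheta$ has length at most $\min\{1,6\vartheta/|y|\}$. Hence, on bounded sets,
$$\vartheta+|y|\lesssim b\lesssim1,\qquad|\nabla b|\lesssim1,\qquad|\nabla^kb|\lesssim\frac{\vartheta^{2-k}}{\vartheta+|y|}\quad(k\ge2).$$

Put $\delta=\vartheta+|\rho|$, which is bounded on $\Omega$. We claim that on $\Omega$,
$$\delta\lesssim|P|\lesssim1,\qquad|\nabla P|\lesssim1,\qquad|\nabla^kP|\lesssim\vartheta^{2-k}/\delta\quad(k\ge2).\tag{5.2}$$
The lower bound is clear if $|\omega'|\ge1/4$. Otherwise $|\omega_1|\ge1/4$, and it follows from the lower bound on $b$. The upper bounds on $P$ and $\nabla P$ are immediate. For $k\ge2$, the product and chain rules give
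$$|\nabla^kP|\lesssim\frac{|\omega_1|\,\vartheta^{2-k}}{\vartheta+|\rho\omega_1|}+\vartheta^{2-k}.$$
Since $|\omega_1|/(\vartheta+|\rho\omega_1|)\le2/\delta$, this proves (5.2).

A derivative of $|P|$ of order $k\ge2$ is bounded by a sum of terms
$$|P|^{1-m}\prod_{i=1}^m|\nabla^{k_i}P|,\qquad k_i\ge1,\quad k_1+\dots+k_m=k .$$
If $m=1$, the term is $O(\vartheta^{2-k}/\delta)$. If $m\ge2$, use $|\nabla^jP|\lesssim\vartheta^{1-j}$ to bound it by a multiple of $\delta^{1-m}\vartheta^{m-k}\le\vartheta^{2-k}/\delta$. The first derivatives of $|P|$ are bounded.

As $|\rho|\le\delta$ and $\vartheta\le\delta$, the product rule now gives $|\nabla^k(\rho|P|)|\lesssim\vartheta^{-(k-2)_+}$ for all $k\geq 0$. The same bound holds for $g$, because $\sum_i(k_i-2)_+\le(k-2)_+$. Apply (5.1). ∎

The next lemma shows how much variance the exponential model has available for local perturbations.

**Lemma 2.** *Let $w\in(0,1]$. Let $\phi_1,\dots,\phi_N\in C_c^\infty(\mathbb R^d)$ have disjoint supports, each of measure at most $V$. Suppose $\|\nabla^k\phi_j\|_\infty\le K_0w^{-k}$ for $0\le k\le d+1$. Then, on $\mathbb R^d$,*
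$$\Gamma\succeq c\,\frac{w^{d+1}}V\sum_j\phi_j\otimes\phi_j,\qquad c=c(d,K_0)>0.$$

*Proof.* Let $\nu$ be a finitely supported signed measure. Put $c_j=\int\phi_j\,d\nu$ and $\phi=\sum_j c_j\phi_j$. By Cauchy–Schwarz and the disjointness of the supports,
$$\int(1+|\xi|^2)^{\frac{d+1}2}|\hat\phi(\xi)|^2d\xi\lesssim\|\phi\|_{L^2}\|\phi\|_{H^{d+1}}\lesssim Vw^{-d-1}\sum_j c_j^2 .$$
The Fourier transform of $e^{-|x|}$ is a positive multiple of $(1+|\xi|^2)^{-(d+1)/2}$. Fourier inversion and Cauchy–Schwarz therefore give
$$\Big(\sum_j c_j^2\Big)^2=\Big(\int\phi\,d\nu\Big)^2\lesssim Vw^{-d-1}\Big(\sum_j c_j^2\Big)\iint\Gamma\,d\nu\,d\nu .$$
Cancel one factor $\sum_j c_j^2$. ∎

**Proof of Theorem 1.** We use the following consequence of Theorem 2.5 in Tsybakov [13]. Let $C_0,\dots,C_N$, $N\ge2$, be pairwise at distance at least $\delta$, with data laws $\mathbb P_0,\dots,\mathbb P_N$. If
$$\frac1N\sum_{a=1}^N\mathrm{KL}(\mathbb P_a,\mathbb P_0)\le\tfrac1{10}\log N,\tag{5.3}$$
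then the minimax risk is at least an absolute constant times $\delta$.

For matrices $\Sigma_0,\Sigma_1\succeq\sigma^2\mathrm{Id}$, the symmetrised divergence between the corresponding centred normal laws is
$$\tfrac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}\le\|\Sigma_1-\Sigma_0\|_F^2/(2\sigma^4).$$
So if $C_a-C_0$ vanishes on the diagonal, conditioning on the sites gives
$$\mathrm{KL}(\mathbb P_a,\mathbb P_0)\le\frac1{2\sigma^4}\sum_i\sum_{j\ne k}\mathbb E\big[(C_a-C_0)(T_{ij},T_{ik})^2\big].\tag{5.4}$$

It suffices to obtain each term of (3.1) separately. Below, $\varepsilon>0$ is a small constant. Every bandwidth used satisfies $\log(1/h)\gtrsim\log n$, uniformly in $r$.

*Part (b).* Take $N_1\asymp h^{-d}$ smooth bumps $\beta_a\geq 0$ at scale $h$, with maximum one and disjoint supports in $I$.

For the first term, let $h^{2\alpha+2d}=\log n/(nr^2)$ and put
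$$C_0=\varepsilon h^\alpha\sum_a\beta_a\otimes\beta_a,\qquad C_{ab}=C_0+\varepsilon h^\alpha(\beta_a\otimes\beta_b+\beta_b\otimes\beta_a)\quad(a<b).$$
These kernels are positive semidefinite, have Hölder norm $O(\varepsilon)$, and are $\varepsilon h^\alpha$ apart. Their differences vanish on the diagonal, and $\sum_{a<b}(C_{ab}-C_0)^2\le\varepsilon^2h^{2\alpha}$ pointwise. By (5.4), for any design the average divergence is $O(\varepsilon^2nr^2h^{2\alpha+2d})=O(\varepsilon^2\log n)$. Thus (5.3) holds for small $\varepsilon$.

For the second term, let $h^{2\alpha+d}=\log n/(nr)$. Compare $X=\sqrt\varepsilon\,\xi$ with the fields $X=\sqrt\varepsilon\,\xi(1+h^\alpha\beta_a)$, where $\xi\sim N(0,1)$. Their covariances have Hölder norm $O(\varepsilon)$ and are at least $\varepsilon h^\alpha$ apart. Revealing the $\xi_i$ can only increase the divergence, so
$$\mathrm{KL}(\mathbb P_a,\mathbb P_0)\le\frac{\varepsilon h^{2\alpha}}{2\sigma^2}\sum_{i,j}\mathbb E\beta_a(T_{ij})^2 .$$
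The average over $a$ is $O(\varepsilon\log n)$, and (5.3) holds again.

For the third term, compare the constant covariances $\varepsilon$ and $\varepsilon(1+n^{-1/2})$. Even if the fields are revealed, the divergence is at most $1/4$. Le Cam's two-point bound gives the order $n^{-1/2}$.

For small $\varepsilon$, all these covariances lie in both classes. This proves (b), and also (a) when $d=1$ or $\alpha\le1$.

*Part (a), for $d\ge2$ and $\alpha>1$.* Only the first term of (3.1) remains. Put
$$h^{2\alpha+D_*}=\frac{\log n}{nr^2},\qquad\vartheta=h^{\kappa_*-1},\qquad w=h\vartheta=h^{\kappa_*}.$$
Then $w\le h\le\vartheta$, and $\vartheta\to0$ uniformly in $r$.

Fix a smooth even function $\zeta:\mathbb R\to[0,1]$, with compact support in $(-\frac12,\frac12)$ and $\zeta(0)=1$. Let $\chi(y)=\prod_j\zeta(y_j)$ on $\mathbb R^{d-1}$. For $a\in\mathbb R^{d-1}$ define two collinear needles,
$$\phi_a^\pm(s)=\zeta(s_1/h\mp1)\,\chi\big((s'-a)/w\big).$$
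For $x\in2h\mathbb Z^{d-1}\cap[-\frac12,\frac12]^{d-1}$, define
$$\Delta_x=w^{1-d}\int\chi\Big(\frac{a-x}h\Big)\big(\phi_a^+\otimes\phi_a^-+\phi_a^-\otimes\phi_a^+\big)\,da .$$
There are $N\gtrsim1/h$ such points $x$. With a constant $c_0$ chosen in Step 1, the null hypothesis and the alternatives are
$$C_{\rm null}=\varepsilon\big(\Gamma+h^{\alpha-\kappa_*}\Gamma_\vartheta\big),\qquad C_x=C_{\rm null}+\varepsilon c_0h^\alpha\Delta_x .\tag{5.5}$$

*Step 1: positivity.* Since $(\phi_a^++\phi_a^-)\otimes(\phi_a^++\phi_a^-)\succeq0$ and $0\le\chi\le1$, we have $\Delta_x\succeq-\Lambda_x$, where
$$\Lambda_x=w^{1-d}\int_{|a-x|_\infty<h/2}\big(\phi_a^+\otimes\phi_a^++\phi_a^-\otimes\phi_a^-\big)\,da .$$
This kernel is the average, over $u\in[0,w)^{d-1}$, of the corresponding finite sums over $a\in u+w\mathbb Z^{d-1}$.

Let $\tilde\phi_a^\pm(y)=\zeta(y_1/w\mp1)\chi((y'-a)/w)$. We claim that $\phi_a^\pm=\tilde\phi_a^\pm\circ\Phi$. If $|s_1|\le2\vartheta$, then $\tau(s_1)/w=s_1/h$. Otherwise $|s_1|\ge2h$ and $|\tau(s_1)|\ge2\vartheta^2\ge2w$, so both sides vanish.

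For $a$ in one lattice, the functions $\tilde\phi_a^\pm$ have disjoint supports, each within a cube of side $w$. Apply Lemma 2 with $V=w^d$, compose with $\Phi$, and average over $u$. This gives $\Gamma_\vartheta\succeq c_0w\Lambda_x$ for a constant $c_0>0$. Therefore
$$C_x=\varepsilon\Gamma+\varepsilon h^{\alpha-\kappa_*}(\Gamma_\vartheta+c_0w\Delta_x)\succeq\varepsilon\Gamma .$$
So every hypothesis is a covariance. Each is also rough, with variogram at least a constant times $|s-t|$.

*Step 2: smoothness.* Lemma 1 gives $\|h^{\alpha-\kappa_*}\Gamma_\vartheta\|_{\alpha,\circ}\lesssim1$, because $\alpha-\kappa_*=(\alpha-2)_+$ and $\vartheta=h$ when $\alpha\ge2$.

After the substitution $a=t'+wy$, the two terms of $\Delta_x(s,t)$ become
$$\zeta\Big(\frac{s_1}h\mp1\Big)\,\zeta\Big(\frac{t_1}h\pm1\Big)\int\chi\Big(\frac{t'-x}h+\vartheta y\Big)\,\chi\Big(\frac{s'-t'}w-y\Big)\,\chi(y)\,dy.\tag{5.6}$$
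Put $s=t+\rho\omega$ with $(t,\rho,\omega)\in\Omega$. On the support of (5.6), we have $h\le|\rho\omega_1|\le3h$ and $|\rho\omega'|_\infty\le w$. Hence $|\rho|\asymp h$ and $|\omega'|\lesssim\vartheta$ there. Moreover,
$$\frac{s_1}h=\frac{t_1}h+\frac\rho h\,\omega_1,\qquad\frac{s'-t'}w=\frac\rho h\cdot\frac{\omega'}\vartheta .$$
Thus (5.6) is a smooth function of $t_1/h$, $(t'-x)/h$, $\rho/h$, $\omega_1$ and $\omega'/\vartheta$. These variables are bounded on its support, so its derivatives with respect to them are bounded uniformly in $h$.

As $\vartheta\ge h$, its derivatives of order $k$ in $(t,\rho,\omega)$ are $O(h^{-k})$. By (5.1), $\|h^\alpha\Delta_x\|_{\alpha,\circ}\lesssim1$. All the hypotheses (5.5) therefore lie in $\mathcal R(\alpha,L)$ for small $\varepsilon$.

*Step 3: separation and information.* On the support of $\Delta_x$ we have $|t'-x|_\infty<h$. Different points $x$ therefore give disjoint supports. At $s=(h,x)$ and $t=(-h,x)$, formula (5.6) gives
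$$\Delta_x(s,t)=\int\chi(\vartheta y)\chi(y)^2dy\gtrsim1$$
for large $n$. So the hypotheses are pairwise at distance at least a constant times $\varepsilon h^\alpha$.

The kernel $\Delta_x$ is bounded by one and vanishes on the diagonal. Its support lies in
$$\{|s_1|,|t_1|\le2h,\ \ |t'-x|_\infty\le h,\ \ |s'-t'|_\infty\le w\},$$
which has measure $O(h^{d+1}w^{d-1})=O(h^{D_*})$. By (5.4), each divergence is
$$O(\varepsilon^2nr^2h^{2\alpha+D_*})=O(\varepsilon^2\log n).$$
Since $\log N\gtrsim\log n$, condition (5.3) holds for small $\varepsilon$. This proves (a).

*Part (c).* Now $w=h^2$. Apply Lemma 2 to the undeformed needles $\phi_a^\pm$, with $V=hw^{d-1}$, and average over lattices. This gives $\Gamma\succeq c_1(w^2/h)\Lambda_x=c_1h^3\Lambda_x$. For $\alpha\ge3$ and $\varepsilon\le c_1$, the kernels $\Gamma+\varepsilon h^\alpha\Delta_x$ are therefore covariances. By Step 2, they are within $O(\varepsilon)$ of $\Gamma$ in polar norm. Step 3 applies with $\Gamma$ as the null hypothesis. ∎

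We turn to the upper bound. Under C(2), $G$ is positive semidefinite and $\|G\|_{\alpha,\circ}\lesssim1$. Under C(2′), we also have $\|G\|_\alpha\lesssim1$. Put $\bar\alpha=\min\{\alpha,1\}$.

Translating both arguments of $G$ changes only the first argument of its polar form $g$. Also, for $y=|y|\omega$,
$$\mathbb E\{X(t+y)-X(t)\}^2=g(t+y,0,\omega)-2g(t,|y|,\omega)+g(t,0,\omega).$$
Hence, whenever the points involved lie in $I$,
$$|G(s+y,t+y)-G(s,t)|\lesssim|y|^{\bar\alpha},\qquad\mathbb E\{X(t+y)-X(t)\}^2\lesssim|y|^{\bar\alpha}.\tag{5.7}$$

Next we record the geometry of a cell $Q$ in slab $m$. On $B_Q$,
$$\tfrac12(m+1)h\le\lambda\le\min\{4(m+1)h,\,3\},\qquad\text{so}\qquad\lambda\vartheta_m\le4h.\tag{5.8}$$
Write $\pi(z_Q)=(s_Q,t_Q)$. For $(s,t)=\pi(z)$ with $z\in B_Q$, it follows that
$$|t-(1-16h)t_Q|_\infty\le h,\qquad |s-(1-16h)s_Q|_\infty\le h+3h+\lambda\vartheta_m\le8h .$$
So $s$ and $t$ lie in $I$, at distance at least $8h$ from its boundary. Similarly, $\pi(Q\cup B_Q)$ has diameter $O(h)$.

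By (5.8), the Jacobian $\lambda^{d-1}$ varies on $B_Q$ by at most a constant factor. Under C(0), the matrix $\mathbf A=\mathbb E\widehat{\mathbf A}$ is thus comparable to the Gram matrix of the monomials on $[-1,1]^{2d}$. We obtain
$$a_0\,\mathrm{Id}\preceq\mathbf A,\qquad\|\mathbf A\|\lesssim1,\qquad V_Q\asymp h^{d+1}\{(m+1)h\vartheta_m\}^{d-1}\ge h^{D}.\tag{5.9}$$
Let $\mathbf S=\mathbb E\widehat{\mathbf S}$, and put $F_h(z)=\mathbf p_Q(z)^T\mathbf A^{-1}\mathbf S$ for $z\in Q$.

**Lemma 3.** *In either case of Theorem 2, $\sup_{\mathcal Z}|F_h-F|\lesssim h^\alpha$.*

*Proof.* Let $B_Q^+$ be the smallest box containing $Q\cup B_Q$. It has the same range of $v$ as $B_Q$, and its other sides are $O(h)$. In particular, $\mathbf p_Q$ is bounded on it.

The map $F\mapsto F_h$ reproduces the span of $\mathbf p_Q$. By (5.9), it is bounded from $L^\infty(B_Q)$ to $L^\infty(Q)$. It therefore suffices to find a polynomial in this span within $O(h^\alpha)$ of $F$ on $Q\cup B_Q$.

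Under C(2′), take the Taylor polynomial of $G$ of degree $\ell$ at $\pi(z_Q)$ and compose it with $\pi$. The result has degree at most $\ell$ in each coordinate, and the required accuracy.

Under C(2), extend $F$ by
$$F(z)=g\big(t,\ \lambda\langle v\rangle,\ (1,v)/\langle v\rangle\big),\qquad\langle v\rangle=(1+|v|^2)^{1/2}.$$
This extension is $\alpha$-Hölder on bounded sets. If $\vartheta_m=h$, its Taylor polynomial suffices.

Suppose instead that $\vartheta_m>h$. Then $\alpha<2$ and $\kappa_*\bar\alpha=\alpha$. By (5.8), $\lambda\vartheta_m\le4h^{\kappa_*}$ on $B_Q$. A second difference of $F$ within $B_Q$, along a coordinate of $v$, therefore has the form
$$\delta^2=G(s+y,t)-2G(s,t)+G(s-y,t),\qquad|y|\le4h^{\kappa_*}.$$
We have the identity
$$\begin{aligned}\delta^2={}&-\mathbb E\big[\{X(s+y)-X(s)\}\{X(t+y)-X(t)\}\big]\\&+\{G(s+y,t+y)-G(s,t)\}-\{G(s,t+y)-G(s-y,t)\},\end{aligned}$$
in which all points lie in $I$. By Cauchy–Schwarz and (5.7),
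$$|\delta^2|\lesssim|y|^{\bar\alpha}\lesssim h^\alpha.\tag{5.10}$$
This is the step that uses positivity.

If the second differences of a continuous function on an interval are bounded by $\delta$, then the function is within $\delta$ of its linear interpolant at the endpoints. This is the simplest case of Whitney's inequality [15]. To prove it, centre a second difference at a point where the absolute error is largest, with one node at the nearer endpoint.

Let $\Pi_1$ and $\Pi_2$ denote multilinear interpolation at the corners of $B_Q$, in $(t,\lambda)$ and in $v$ respectively. Applying the last fact and (5.10) one coordinate at a time gives $|F-\Pi_2F|\lesssim h^\alpha$ on $B_Q$. On $B_Q^+$, write
$$F-\Pi_1\Pi_2F=(F-\Pi_1F)+\Pi_1(F-\Pi_2F).$$
The operator $\Pi_1$ has bounded weights on $B_Q^+$ and reproduces affine functions of $(t,\lambda)$. As $\alpha<2$, the first term is $O(h^\alpha)$. The second term uses values of $F-\Pi_2F$ only on $B_Q$, so it is also $O(h^\alpha)$. Finally, $\Pi_1\Pi_2F$ lies in the span of $\mathbf p_Q$. ∎

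Put $W_i=X_i\otimes X_i-G$ and $\overline W_J=|J|^{-1}\sum_{i\in J}W_i$. Interpolating between the $L^2$ bound in (5.7) and the $L^q$ bound in C(1) gives
$$\|X(s)-X(t)\|_{L^4}\lesssim|s-t|^\gamma,\qquad\gamma=\frac{\bar\alpha(q-4)}{4(q-2)}>0.$$
Consequently, for $x,y\in I^2$,
$$\mathbb E\,\overline W_J(x)^2\lesssim\frac1{|J|},\qquad\mathbb E\{\overline W_J(x)-\overline W_J(y)\}^2\lesssim\frac{|x-y|^{2\gamma}}{|J|}.\tag{5.11}$$

**Lemma 4.** *Let $e_h=h^{2\gamma}+(rh^d)^{-1}+(r^2h^D)^{-1}$. In either case of Theorem 2, for every cell $Q$ and every nonempty $J$,*
$$\mathbb E\sup_{z\in Q}\big|\widehat F_{h,J}(z)-F_h(z)-\overline W_J(\pi(z_Q))\big|^2\lesssim e_h/|J| .$$

*Proof.* Fix a subject $i$. Let $H_{jk}=V_Q^{-1}\mathbf p_{ijk}Y_{ij}Y_{ik}$, and let $\overline H$ be its average over $j\ne k$. Given $X_i$, terms with disjoint index pairs are independent. By C(1), the fourth moments of the $Y_{ij}$ given the sites are bounded. Also $\mathbb E|\mathbb E(H_{jk}\mid X_i)|^2\lesssim1$.

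There are $O(r^2)$ pairs of terms sharing both indices. For these, $\mathbb E|H_{jk}||H_{j'k'}|\lesssim V_Q^{-1}$.

There are $O(r^3)$ pairs sharing exactly one index. In the variables $(t,s-t)$, the set $\pi(B_Q)$ is the product of a cube of side $2h$ and a set of measure $V_Q(2h)^{-d}$. Each of its sections, with either $s$ or $t$ fixed, thus has measure at most $V_Q(2h)^{-d}$. For these pairs,
$$\mathbb E|H_{jk}||H_{j'k'}|\lesssim V_Q^{-2}\cdot V_Q\cdot V_Qh^{-d}=h^{-d}.$$
It follows that
$$\mathbb E\big|\overline H-\mathbb E(\overline H\mid X_i)\big|^2\lesssim(r^2V_Q)^{-1}+(rh^d)^{-1}\lesssim e_h .$$
The same count gives $\mathbb E\|\widehat{\mathbf A}-\mathbf A\|_F^2\lesssim e_h/|J|$. This bound passes to $\widetilde{\mathbf A}$, which is the Frobenius projection of $\widehat{\mathbf A}$ onto a convex set containing $\mathbf A$.

Let $\mathbf e$ be the first coordinate vector. The first entry of $\mathbf p_Q$ is one, so
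$$\mathbb E(\overline H\mid X_i)-\mathbf S-W_i(\pi(z_Q))\,\mathbf A\mathbf e=\frac1{V_Q}\int_{\pi(B_Q)}(\mathbf p_Q\circ\pi^{-1})\,\{W_i-W_i(\pi(z_Q))\}\,f\otimes f .$$
By (5.11) and Minkowski's inequality, this has $L^2$ norm $O(h^\gamma)$.

Write $\overline W=\overline W_J(\pi(z_Q))$ and $\mathbf R=\widehat{\mathbf S}-\mathbf S-\overline W\mathbf A\mathbf e$. The vector $\mathbf R$ is an average of $|J|$ independent centred vectors, so the bounds above give $\mathbb E|\mathbf R|^2\lesssim e_h/|J|$. With $\mathbf a=\mathbf A^{-1}\mathbf S$, which is bounded,
$$\widetilde{\mathbf A}^{-1}\widehat{\mathbf S}-\mathbf a-\overline W\mathbf e=\widetilde{\mathbf A}^{-1}\big\{\mathbf R+(\mathbf A-\widetilde{\mathbf A})(\mathbf a+\overline W\mathbf e)\big\}.$$
Here $\|\widetilde{\mathbf A}^{-1}\|\le1/a_0$. The matrix $\widetilde{\mathbf A}$ depends only on the sites, so it is independent of $\overline W$. The right side therefore has second moment $O(e_h/|J|)$. Since $\mathbf p_Q$ is bounded on $Q$ and $\mathbf p_Q^T\mathbf e=1$, the lemma follows. ∎

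**Proof of Theorem 2.** We have $\psi_{n,r}(D)\ge n^{-1/2}$, and $\psi_{n,r}(D)\to0$ uniformly in $r$. For large $n$, therefore, $5\le l_*\lesssim\log n$, and groups at level $l$ have size of order $n/l$. Put $F_{h_4}=0$ and $N_l=4dl+1$.

For $l\geq 6$, partition $\mathcal Z$ into the nonempty intersections $O=Q\cap Q'$ of cells at levels $l$ and $l-1$. For $l=5$, use the cells themselves. The number of pieces is at most a constant times $2^{N_l}$. Define
$$Z_{J,O}=\sup_{O}\big|(\widehat F_{h_l,J}-\widehat F_{h_{l-1},J})-(F_{h_l}-F_{h_{l-1}})\big|.$$
If $Q$ and $Q'$ meet, then $|\pi(z_Q)-\pi(z_{Q'})|\lesssim h_l$. Lemma 4 and (5.11) thus give $\mathbb EZ_{J,O}^2\le\sigma_l^2$, where $\sigma_l^2\asymp l\,e_{h_l}/n$. This also holds for $l=5$, because $e_{h_5}\gtrsim1$.

For fixed $O$, the $Z_{J,O}$ are independent over $J\in\mathcal J_l$. Let $x\geq 1$. Their median exceeds $x\sigma_l$ only if more than half of them do. By Chebyshev's inequality, this has probability at most $2^{N_l}x^{-N_l}$. A union bound gives
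$$\mathbb P\Big(\max_O\operatorname*{median}_JZ_{J,O}>x\sigma_l\Big)\lesssim(4/x)^{N_l}.$$
Integrating over $x\ge4$ shows that the maximum has expectation at most a constant times $\sigma_l$.

This maximum bounds the uniform distance between the $l$th term of (3.2) and $F_{h_l}-F_{h_{l-1}}$. Sum over $l$ and apply Lemma 3. With $h=h_{l_*}$,
$$\mathbb E\sup_{\mathcal Z}|\widehat F-F|\lesssim h^\alpha+\sum_{l=5}^{l_*}\sqrt{\frac{l\,e_{h_l}}n}\lesssim h^\alpha+\frac1{\sqrt n}+\sqrt{\frac{\log n}n\Big(\frac1{rh^d}+\frac1{r^2h^D}\Big)} .$$
We used $\sum_l\sqrt l\,2^{-\gamma l}<\infty$. Since $h^\alpha\asymp\psi_{n,r}(D)$, the right side is $O(\psi_{n,r}(D))$. There are finitely many sectors, so the same bound holds for $\mathbb E\|\widehat G-G\|_\infty$.

Finally, $\|\mu\otimes\mu\|_\alpha\lesssim1$, so the smooth case of Lemma 3 applies to this kernel. The bounds (5.11) and Lemma 4 hold for $W_i=X_{2i-1}\otimes X_{2i}-\mu\otimes\mu$ by the same arguments, after conditioning on both fields of a couple. As $2d\le D$, the estimate of $\mu\otimes\mu$ also has risk $O(\psi_{n,r}(D))$. ∎

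**Proof of Corollary 1.** Apply Theorem 1 with $\sigma$ and the class radius small enough that C(1) holds. The uniform density satisfies C(0), and the Gaussian fields have continuous versions by (5.7) and Kolmogorov's criterion. The resulting lower bounds match Theorem 2.

The first term of (3.1) is $O(n^{-1/2})$ exactly when $r\gtrsim n^{D/(4\alpha)}\sqrt{\log n}$. The second is $O(n^{-1/2})$ exactly when $r\gtrsim n^{d/(2\alpha)}\log n$. The first requirement is the stronger one if $D>2d$, and the second if $D=2d$. ∎

### 5.2 Choice of Design

The density in Theorem 3 is chosen to cancel the Jacobian of $\pi$.

**Proof of Theorem 3.** The lower bound, for every design, follows from Theorem 1(b) as in Corollary 1.

To estimate $G$, use the estimator with $\kappa=\kappa_*$, but let $V_Q$ be the design probability of $\pi(B_Q)$. In the coordinates $z$, either ordering of a pair of sites has density proportional to
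$$\lambda^{d-1}(\lambda\langle v\rangle)^{1-d}=\langle v\rangle^{1-d},$$
which is bounded above and below on the windows. Hence the bounds on $\mathbf A$ in (5.9) still hold, with a new $a_0$, and so does Lemma 3. Now
$$V_Q\asymp h^{d+1}\vartheta_m^{d-1}\ge h^{2d}.$$
Each subject's contribution to $\widehat{\mathbf A}$ and $\widehat{\mathbf S}$ has second moment $O(V_Q^{-1})$. So Lemma 4 holds with $e_h=h^{-2d}$.

The pairs used for $\mu\otimes\mu$ consist of two independent sites. Each has density proportional to $\int_I|s-t|^{1-d}ds$, which is bounded above and below. With $\kappa=1$, we again have $V_Q\gtrsim h^{2d}$, and the same second moment bound gives $e_h=h^{-2d}$.

The proof of Theorem 2 now yields
$$\mathbb E\|\widehat C-C\|_\infty\lesssim h^\alpha+\Big(\frac{\log n}{nh^{2d}}\Big)^{1/2},\qquad h=h_{l_*}.$$
Choose $l_*$ so that $h\asymp(\log n/n)^{1/(2\alpha+2d)}$. ∎

## References

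[1] Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. Preprint.

[2] Berger, M. and Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

[3] Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

[4] Davies, S. and Hall, P. (1999). Fractal analysis of surface roughness by using spatial data. *J. R. Stat. Soc. B* 61, 3–37.

[5] Diggle, P. and Lophaven, S. (2006). Bayesian geostatistical design. *Scand. J. Statist.* 33, 53–64.

[6] Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* 14, 1–27.

[7] Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist.* 38, 3321–3351.

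[8] Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19, 1145–1190.

[9] Mohammadi, N. and Panaretos, V. M. (2021). Functional data analysis with rough sample paths? arXiv:2105.12035.

[10] Nembe, J. (2026). How far can symmetry help? Phase transitions and symmetry selection in sparse functional data analysis. arXiv:2608.27055.

[11] Sampson, P. D. and Guttorp, P. (1992). Nonparametric estimation of nonstationary spatial covariance structure. *J. Amer. Statist. Assoc.* 87, 108–119.

[12] Terada, Y. and Yara, A. (2026). A theory of nonparametric covariance function estimation for discretely observed data. arXiv:2603.23302.

[13] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[14] Wang, J., Wong, R. K. W. and Zhang, X. (2020). Low-rank covariance function estimation for multidimensional functional data. arXiv:2008.12919.

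[15] Whitney, H. (1957). On functions with bounded $n$th differences. *J. Math. Pures Appl.* 36, 67–95.

[16] Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

[17] Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* 100, 577–590.

[18] Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* 44, 2281–2321.
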